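# Homogeneity Is Forced: The Encoders That Preserve Regular Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed extrapolation in a latent space requires the encoded data to be regularly varying. Positive homogeneity of the encoder is the classical sufficient condition, and the Homogeneous Autoencoder (HAE) imposes it by design. We prove the converse by classifying all measurable maps, on an arbitrary Borel data set, that send regularly varying laws to regularly varying laws. Unless it collapses all extremes onto one latent direction, such a map is asymptotically an HAE encoder followed by a change of latent radius, outside explicitly described negligible sets. No continuity, growth condition or preservation of magnitude is assumed. The conclusion already follows if regular variation survives all sufficiently small regularly varying reweightings of one data distribution. We also classify the stochastic encoders that preserve regular variation together with its scaling function, which gives a converse to Breiman's lemma for Markov kernels. Finally, we show that some deterministic autoencoder recovers every tail measure on a data set exactly when its extreme directions embed in the latent sphere, and that a homogeneous autoencoder then does so.

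## 1 Introduction

Rainfall fields, portfolios and other high-dimensional observations are often compressed before their extremes are modelled. For heavy-tailed data, extrapolation beyond the sample rests on *regular variation*: the radius has a power-law tail and the directions of large observations have a limiting law (Resnick, 2007; Engelke et al., 2026). An encoder can destroy this property while reconstructing the data perfectly. We ask which encoders keep it.

The mapping theorem supplies a sufficient condition, positive homogeneity (Hult & Lindskog, 2006; Lindskog et al., 2014). The Homogeneous Autoencoder of Anonymous (2026) turns this condition into the architecture $x\mapsto r(x)\,e(\theta(x))$, which carries a magnitude $r(x)$ into the latent space and learns a map $e$ of directions. Proposition 11 of that paper is a partial converse: a magnitude-preserving encoder that always preserves *exact* independence of radius and direction above a threshold is homogeneous there. That result presupposes half of the architecture. It also concerns a property that extreme-value theory requires only in the limit, and that the precipitation data of the same paper do not have. It therefore leaves open whether a quite different encoder could serve extreme-value analysis equally well.

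We show that there is essentially no other choice. Theorem 5 classifies the Borel maps that preserve regular variation (§3). The radial functional, the angular map and their continuity are all conclusions. Theorem 8 treats stochastic encoders, such as those of variational autoencoders (§4). Theorem 10 determines when the full ambient tail measure can be recovered, a goal set in Appendix E.5 of Anonymous (2026), and shows that homogeneity costs no latent dimensions for this task (§5). The examples of §6 explain each qualification in the classification.

The difficulty is that the hypothesis concerns only the *law* of the output. It does not say that large inputs have large outputs, or that $f(tx)$ has a limit under any normalisation. An encoder may rearrange radii or oscillate in ways that average out, and at a single tail index such encoders do preserve regular variation (Example 11). Our proof excludes rearrangement by varying the tail index, and excludes oscillation by reweighting the input with a function of its own encoding.

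## 2 Preliminaries

**Setup and notation.** Write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^{d-1}$ for the unit sphere, $\mathbb O_d:=\mathbb R^d\setminus\{0\}$, $\theta(x):=x/\|x\|$ and $\langle x\rangle:=\max(1,\|x\|)$. For a measure $P$ put
$$P_t(A):=P(tA),\qquad \bar P(t):=P(\|x\|>t),$$
and let $f_\#P$ be its image under $f$. For a unit vector $\xi$, let $L_\xi$ be the image of $d\rho/\rho$ on $(0,\infty)$ under $\rho\mapsto\rho\xi$. Convergence in $\mathbb M(\mathbb O_d)$ means convergence of the integrals of bounded continuous functions vanishing near the origin.

**Definition 1** (Regular variation)**.** A finite measure $P$ on $\mathbb R^d$ with unbounded support is *regularly varying* with index $\alpha>0$ and angular law $\sigma$ if
$$\frac{P_t}{\bar P(t)}\longrightarrow\mu:=\int\alpha\|y\|^{-\alpha}L_\xi(dy)\,\sigma(d\xi)\qquad\text{in }\mathbb M(\mathbb O_d).$$
We call $\mu$ the *tail measure*. A finite measure $Q$, possibly in another dimension, has the *same scaling* as $P$ if $Q_t/\bar P(t)$ has a nonzero limit. It is *tail-equivalent* to $P$ if that limit is $\mu$.

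Equivalently, $P$ is regularly varying when $\bar P$ is a regularly varying function of index $-\alpha$ and the law of $\theta(x)$ given $\|x\|>t$ converges weakly to $\sigma$ (Resnick, 2007). A measure with the same scaling as $P$ is regularly varying with the same index.

The data lie in a Borel set $\mathcal M\subseteq\mathbb R^D$, which may be a manifold, an orthant or the whole space. For $I\subseteq(0,\infty)$, let $\mathrm{RV}_I(\mathcal M)$ be the regularly varying measures concentrated on $\mathcal M$ with index in $I$. We omit $I$ when it is $(0,\infty)$. Preserving regular variation for probability laws and for finite measures are the same requirement, by normalisation.

**Definition 2** (Extreme directions)**.** The set of *extreme directions* of $\mathcal M$ is
$$\Sigma:=\{\xi\in\mathbb S^{D-1}:\operatorname{dist}(t\xi,\mathcal M)/t\to0\text{ as }t\to\infty\}.$$

This set is compact. It carries the angular law of every member of $\mathrm{RV}(\mathcal M)$, and every point mass on it occurs as such a law (Appendix A). We assume throughout that it is nonempty. Let $\pi(x)$ be a nearest point of $\Sigma$ to $\theta(x)$, chosen as a Borel function of $\theta(x)$. The map $\pi$ is continuous at every $\rho\xi$ with $\rho>0$ and $\xi\in\Sigma$. Values of $\theta$ and $\pi$ at the origin are fixed arbitrarily.

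**Definition 3** (Thin set)**.** A set $N\subseteq\mathcal M$ is *thin* if, for every $\xi\in\Sigma$ and every sequence $t_n\to\infty$,
$$\{\rho>0:\operatorname{dist}(\rho\xi,N/t_n)\to0\}\quad\text{has Lebesgue measure zero.}$$
We write $f\simeq F$ if $\{x\in\mathcal M:\|f(x)-F(x)\|>\varepsilon\|F(x)\|\}$ is thin for every $\varepsilon>0$.

Bounded sets are thin. Under every law in $\mathrm{RV}(\mathcal M)$, a thin Borel set receives a vanishing fraction of the exceedances (Lemma A.1).

## 3 Classification of deterministic encoders

A *radial functional* is a continuous function $r:\mathbb R^D\to[0,\infty)$ that is positive away from the origin and positively homogeneous of degree one.

**Definition 4** (Model maps)**.**

1. An *HAE encoder* is a map $F(x)=r(x)\,e(\theta(x))$, where $r$ is a radial functional and $e:\mathbb S^{D-1}\to\mathbb S^{\ell-1}$ is Borel and continuous at each point of $\Sigma$.
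2. A *collapsed encoder* is a map $F(x)=r_{n(x)}(x)\,e_0$, where $e_0$ is a fixed unit vector and $n(x):=\lfloor\log\langle x\rangle\rfloor$. The $r_n$ are radial functionals. On the sphere they are equicontinuous and uniformly bounded away from $0$ and $\infty$, and $r_{n+1}-r_n\to0$ uniformly.
3. A *radial warp* is a map $\Psi_V(z)=V(\|z\|)\,\theta(z)$, where $V$ is an increasing homeomorphism of $[0,\infty)$ that is regularly varying with positive index.

**Theorem 5** (Maps preserving regular variation, proof in Appendix C.1)**.** *Let $f:\mathcal M\to\mathbb R^\ell$ be Borel and let $I\subseteq(0,\infty)$ be a nonempty open interval. The following are equivalent.*

*(i) $f_\#P$ is regularly varying for every $P\in\mathrm{RV}_I(\mathcal M)$.*

*(ii) $f_\#P$ is regularly varying for every $P\in\mathrm{RV}(\mathcal M)$.*

*(iii) There are a radial warp $\Psi_V$ and a map $F$, which is an HAE encoder or a collapsed encoder, such that*
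$$f\simeq\Psi_V\circ F,\qquad \sup_{x\in\mathcal M}\frac{\|f(x)\|}{V(\langle x\rangle)}<\infty. \tag{3.1}$$

For a collapsed encoder every latent angular law is $\delta_{e_0}$, so no information about extremal dependence remains in it. One input whose latent angular law is not a point mass therefore forces the HAE case. A warp can be absorbed into the decoder without changing any reconstruction. After this is done, the encoder asymptotically preserves a magnitude $r$ and sends each tail measure $\mu$ to $F_\#\mu$ with the same scaling.

**A single data distribution.** An encoder is trained on one law, so it may seem excessive to test it on all of $\mathrm{RV}(\mathcal M)$. Robustness to a small distribution shift already has the same consequence.

**Corollary 6** (Local form, proof in Appendix C.2)**.** *Let $X$ have a regularly varying law $P$ with index $\alpha$, let $f:\mathbb R^D\to\mathbb R^\ell$ be Borel and let $\varepsilon>0$. Suppose that $f_\#P'$ is regularly varying for every regularly varying law $P'$ that has the same null sets as $P$, is within $\varepsilon$ of $P$ in total variation and has index within $\varepsilon$ of $\alpha$. Then Theorem 5(iii) holds on a Borel set $\mathcal M$ with $P(\mathcal M)=1$. In particular, conditionally on $\|X\|>t$,*
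$$\frac{\|f(X)-\Psi_V(F(X))\|}{\|\Psi_V(F(X))\|}\longrightarrow0\quad\text{in probability as }t\to\infty.$$

**Magnitude-preserving encoders.** Remark 12 of Anonymous (2026) observes that preserving the radius need not preserve regular variation. The next result says exactly when it does, and needs only one tail index.

**Corollary 7** (One index, proof in Appendix C.3)**.** *Let $f$ be Borel with $\|f(x)\|=\|x\|$ on $\mathcal M$, and fix $\alpha>0$. Then $f_\#P$ is regularly varying for every $P\in\mathrm{RV}_{\{\alpha\}}(\mathcal M)$ if and only if $f\simeq F$ for an HAE encoder $F(x)=\|x\|\,e(\theta(x))$.*

## 4 Classification of stochastic encoders

A stochastic encoder is a Markov kernel $K$ that assigns a random latent point $Z_x\in\mathbb R^\ell$ to each $x\in\mathcal M$. Write $PK$ for the latent measure produced by the input $P$, and $k_x$ for the law of $Z_x/\langle x\rangle$. Let $\mathsf d$ be the bounded-Lipschitz metric for weak convergence. For a law $\kappa$ on $\mathbb R^\ell$, define a measure on $\mathbb O_\ell$ by
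$$T_\alpha\kappa(A):=\int_0^\infty\kappa(A/\rho)\,\alpha\rho^{-\alpha-1}\,d\rho .$$

A kernel can ignore its input and emit Pareto noise, so here the two tails must be linked. We ask that they have the same scaling, which is the guarantee HAE provides.

**Theorem 8** (Kernels preserving regular variation, proof in Appendix D)**.** *Let $I\subseteq(0,\infty)$ be a nonempty open interval. Then $PK$ has the same scaling as $P$ for every $P\in\mathrm{RV}_I(\mathcal M)$ if and only if both of the following hold.*

*(M) $C_q:=\sup_{x\in\mathcal M}\int\|w\|^q\,k_x(dw)<\infty$ for every $q\in I$.*

*(H) There is a weakly continuous family of laws $(\kappa_\xi)_{\xi\in\Sigma}$, none equal to $\delta_0$, such that $\{x\in\mathcal M:\mathsf d(k_x,\kappa_{\pi(x)})>\varepsilon\}$ is thin for every $\varepsilon>0$.*

*In that case $(PK)_t/\bar P(t)\to\int T_\alpha\kappa_\xi\,\sigma(d\xi)$, where $\alpha$ and $\sigma$ are the index and angular law of $P$.*

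Thus the encoder must asymptotically multiply the radius by a random vector whose law depends only on the direction, which is the mechanism of Breiman (1965). For a Gaussian encoder $\mathcal N(m(x),S(x))$, condition (M) says that $\|m(x)\|+\|S(x)\|^{1/2}\le C\langle x\rangle$. Condition (H) then says that, outside thin sets, $m(x)/\|x\|$ and $S(x)/\|x\|^2$ approach continuous functions of the direction that have no common zero on $\Sigma$.

## 5 Consequences for tail recovery

In latent generation of extremes, a model is fitted to the latent tail and its samples are decoded. The following definition asks that a correct latent tail always decode to the correct ambient tail.

**Definition 9** (Tail recovery)**.** Borel maps $f:\mathcal M\to\mathbb R^\ell$ and $h:\mathbb R^\ell\to\mathbb R^D$ *recover tails* if, for every law $P\in\mathrm{RV}(\mathcal M)$, the law $f_\#P$ is regularly varying and $h_\#Q$ is tail-equivalent to $P$ for every law $Q$ tail-equivalent to $f_\#P$.

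**Theorem 10** (Latent dimension for tail recovery, proof in Appendix E)**.** *A pair that recovers tails exists in latent dimension $\ell$ if and only if $\Sigma$ is homeomorphic to a subset of $\mathbb S^{\ell-1}$. When it exists, both maps can be chosen norm-preserving and positively homogeneous of degree one.*

The obstruction is topological although the maps are merely measurable. A Borel encoder can store all of $\mathbb R^D$ losslessly in one coordinate, but preserving regular variation forces it to act continuously on extreme directions.

## 6 Examples

**Example 11** (One index does not suffice in Theorem 5)**.** On $\mathcal M=[1,\infty)$ define
$$1/f(x):=3\cdot2^{-k-1}-1/x,\qquad 2^k\le x<2^{k+1}.$$
This map reverses each dyadic interval, commutes with doubling and preserves $x^{-2}dx$. If $P$ has index one and $Q=f_\#P$, the mapping theorem along $t=2^k$ and monotonicity give $\bar Q(t)\sim\bar P(t)$. If instead $\bar P(t)=t^{-2}$, then $t^2\bar Q(t)$ equals $1$ at $t=2^k$ and $11/9$ at $t=\frac43\,2^k$, so $Q$ is not regularly varying.

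**Example 12** (Thin sets are needed)**.** In $\mathcal M=\mathbb R^D$, the union of the shells $2^k\le\|x\|\le2^k+1$ is thin. The identity may be changed there in any Borel way, subject to linear growth, and still preserve regular variation. The union of the spheres of integer radius has volume zero but is not thin.

**Example 13** (The collapsed class is needed)**.** On $\mathcal M=\mathbb R$ put $f(t)=t$ and $f(-t)=t\,(2+\sin\log\log(3+t))$ for $t\ge0$. This map is asymptotic to a collapsed encoder, so it preserves regular variation, although $f(-t)/f(t)$ oscillates slowly without a limit. The map $\operatorname{sign}(x)f(x)$ keeps the two directions apart. It is bi-Lipschitz, yet it destroys the regular variation of a symmetric Pareto law.

**Example 14** (The manifold dimension does not control tail recovery)**.** Let $D\ge2$ and let $\zeta$ be a smooth path on $\mathbb S^{D-1}$ that passes within $1/n$ of every point during $[n,n+1]$. The embedded curve $\mathcal M=\{t\zeta(t):t>1\}$ is encoded losslessly by $\|x\|$. However $\Sigma=\mathbb S^{D-1}$, which embeds in no sphere of lower dimension. By Theorem 10, no autoencoder with $\ell<D$ recovers tails on this curve.

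## 7 Related work

**Mapping theorems.** Sufficient conditions for homogeneous maps to preserve regular variation appear in Hult & Lindskog (2006), Davydov & Liu (2009), Lindskog et al. (2014) and Dyszewski & Mikosch (2020), and on general topological spaces in Basrak et al. (2025). The sufficiency parts of our theorems are variants of these arguments and that of Breiman (1965). Our contribution is necessity. The closest earlier statement we know is Proposition 11 of Anonymous (2026), which prompted this work. Its proof tests the encoder on two-point laws, which are unavailable here because they are not regularly varying.

**Tail kernels and inverse problems.** Asymptotic homogeneity of the transition kernel is a standing assumption in the extreme-value theory of heavy-tailed Markov chains (Resnick & Zeber, 2013; Janssen & Segers, 2014, Condition 2.2). Resnick & Zeber (2013, Proposition 2.2) show that a scaling limit of a kernel is homogeneous *if it exists*. Theorem 8 derives its existence, outside thin sets, from the marginal output laws. Jacobsen et al. (2009) and Damek et al. (2014) study a different converse, in which the filter is given and regular variation of the input is inferred. Mellin transforms are central to their work as they are to ours. Recording oscillations by a Young measure and then proving it to be a point mass is a strategy from compensated compactness (Tartar, 1979).

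## 8 Discussion

The factorisation used by HAE is the asymptotic normal form of every encoder that preserves regular variation without collapsing it. The remaining choices are the magnitude $r$, the angular map $e$, a warp of the latent radius and the behaviour in the bulk and on thin sets. The latent dimension needed for extremes is set by the topology of $\Sigma$.

**Limitations.** The results are asymptotic and give no rates at finite thresholds. They do not cover light-tailed domains of attraction. Theorem 8 assumes a common scaling, whereas Theorem 5 does not.

**Outlook.** Example 11 shows that more maps preserve regular variation at one fixed index, and we have not classified them. It would also be useful to treat coordinates with different tail indices.

## A Preliminaries

We use standard facts on regularly varying functions from Bingham et al. (1987, §1.5).

### A.1 Thin sets

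The functions $\xi\mapsto\operatorname{dist}(\xi,\mathcal M/t)$ are 1-Lipschitz. Hence $\Sigma$ is compact and the convergence in Definition 2 is uniform on it. Subsets of thin sets are thin. For any $\delta>0$, a thin set remains thin after adding
$$\{x\in\mathcal M:\|x\|\le1/\delta\ \text{ or }\ \operatorname{dist}(\theta(x),\Sigma)\ge\delta\}, \tag{A.1}$$
because this set, divided by $t_n$, eventually stays a fixed distance from each $\rho\xi$ with $\xi\in\Sigma$.

**Lemma A.1** (Thin sets are negligible)**.** *If $P\in\mathrm{RV}(\mathcal M)$ has angular law $\sigma$, then $\sigma(\Sigma)=1$, and $P(N\cap\{\|x\|>t\})=o(\bar P(t))$ for every thin Borel set $N$.*

*Proof.* Every open ball about a point of $\operatorname{supp}\sigma$ has positive $\mu$-measure. By the portmanteau theorem it meets $\mathcal M/t$ for all large $t$. Thus $\operatorname{supp}\sigma\subseteq\Sigma$.

Suppose $P(N\cap\{\|x\|>t_n\})\ge c\bar P(t_n)$ with $c>0$ and $t_n\to\infty$. The restrictions of $P_{t_n}/\bar P(t_n)$ to $(N/t_n)\cap\{\|y\|>1\}$ are tight. Along a subsequence they converge weakly to a measure $\nu\le\mu$ of mass at least $c$. Along that subsequence, $\operatorname{dist}(y,N/t_n)\to0$ for every $y\in\operatorname{supp}\nu$. So $\operatorname{supp}\nu$ meets each ray through $\Sigma$ in a null set. This gives $\mu(\operatorname{supp}\nu)=0$, a contradiction. □

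### A.2 Probes

Fix $\xi\in\Sigma$. A *test sequence* along $\xi$ at scales $t_n\to\infty$ is a sequence of Radon measures $\Gamma_n$ on $\mathbb O_D$, concentrated on $\mathcal M/t_n$, with $\Gamma_n\to L_\xi$ vaguely. A *probe* along $\xi$ is a Radon measure $\Lambda$ concentrated on $\mathcal M\cap\{\|x\|\ge1\}$ with $\Lambda_t\to L_\xi$ vaguely on $\mathbb O_D$. Every probe satisfies
$$\sup_{t>0}\Lambda(t\le\|x\|\le2t)<\infty. \tag{A.2}$$
Consequently, for every $\alpha>0$, the measure $P=\alpha\|x\|^{-\alpha}\Lambda$ is finite and $t^\alpha P_t=\alpha\|y\|^{-\alpha}\Lambda_t$ converges in $\mathbb M(\mathbb O_D)$. So $P$ is regularly varying with index $\alpha$, angular law $\delta_\xi$ and $\bar P(t)\sim t^{-\alpha}$.

For any nonempty $A\subseteq\mathbb R^D$ and $\delta>0$, a point of $A$ within $\operatorname{dist}(y,A)+\delta$ of $y$ can be chosen as a Borel function of $y$: take the first suitable point of a countable dense subset. Let $p(y)$ be such a choice for $A=\mathcal M$ and $\delta=1$. Then $\|p(t\xi)-t\xi\|=o(t)$ uniformly on $\Sigma$. Fix $t_0\ge2$ such that this error is at most $t/2$ for $t\ge t_0$.

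Let $\Lambda^\xi$ be the image of $d\rho/\rho$ on $[t_0,\infty)$ under $\rho\mapsto p(\rho\xi)$. It is a probe along $\xi$. More generally, $(\Lambda^{\xi_n})_{t_n}$ is a test sequence along $\xi$ whenever $\xi_n\to\xi$ in $\Sigma$. Put $P^{\xi,\alpha}:=\alpha\|x\|^{-\alpha}\Lambda^\xi$.

**Lemma A.2** (Every test sequence occurs in a probe)**.** *For every test sequence along $\xi$ there are a subsequence $(n_j)$ and a probe $\Lambda$ along $\xi$ with $\Lambda_{t_{n_j}}=\Gamma_{n_j}$ on $\{1/j\le\|y\|<j\}$.*

*Proof.* For $J=[a,b)$ with $0<a<b<\infty$, put
$$\Delta(\Gamma,J):=\big|\Gamma(\|y\|\in J)-\log(b/a)\big|+\int_{\|y\|\in J}\|\theta(y)-\xi\|\,\Gamma(dy).$$
This is subadditive when $J$ is split, and $\Delta(\Gamma_t,J)=\Delta(\Gamma,tJ)$. Vague convergence to $L_\xi$ is equivalent to $\Delta\to0$ for each $J$. By monotonicity, that convergence is then uniform over subintervals of $J$.

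Choose $n_j$ so that $\Delta(\Gamma_{n_j},J)\le1/j$ for all $J\subseteq[1/j,j)$, and so that $s_j:=t_{n_j}$ satisfies $s_1\ge1$ and $s_{j+1}\ge(j+1)^3s_j$. On the window $s_j/j\le\|x\|<js_j$, let $\Lambda$ be the image of $\Gamma_{n_j}$ under $y\mapsto s_jy$. Outside the windows let $\Lambda=\Lambda^\xi$.

Fix $J$. For large $t$, the interval $tJ$ meets at most one window, whose index tends to infinity with $t$. So $tJ$ splits into at most three intervals, on each of which $\Delta(\Lambda,\cdot)$ is $o(1)$. □

### A.3 Radial warps

**Lemma A.3** (Invariance under warps)**.** *Radial warps and their inverses preserve regular variation and tail equivalence. If $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, then (3.1) holds if and only if $\tilde f:=\Psi_V^{-1}\circ f$ satisfies $\tilde f\simeq F$ and $\sup_{\mathcal M}\|\tilde f(x)\|/\langle x\rangle<\infty$.*

*Proof.* The inverse of $\Psi_V$ is the warp $\Psi_{V^{-1}}$. A warp leaves directions unchanged and replaces $\bar P$ by $\bar P\circ V^{-1}$, which proves the first claim.

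Since $V$ is monotone and regularly varying, for each $\varepsilon>0$ there is $\delta>0$ such that $\|z\|\ge1/\delta$ and $\|z'-z\|\le\delta\|z\|$ imply $\|\Psi_V(z')-\Psi_V(z)\|\le\varepsilon\|\Psi_V(z)\|$. Also, for fixed $C$, the ratio $V(Cs)/V(s)$ is bounded for $s$ bounded away from zero. Applying both facts to $V$ and to $V^{-1}$, and using (A.1), proves the second claim. □

## B Transport and local rigidity

Throughout this appendix, $K$ is a kernel satisfying (M) for an open interval $I$. Let $\mathcal K$ be the set of laws $\kappa$ with $\int\|w\|^q\,d\kappa\le C_q$ for all $q\in I$. It is convex, and compact for $\mathsf d$.

For a bounded continuous $\chi$ vanishing near the origin, put $\Phi_\chi(\rho,\kappa):=\int\chi(\rho w)\,\kappa(dw)$. This function is jointly continuous. By Markov's inequality,
$$|\Phi_\chi(\rho,\kappa)|\le C_{\chi,q}\min(1,\rho^q),\qquad\kappa\in\mathcal K,\ q\in I. \tag{B.1}$$
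For continuous $\varphi$ on $\mathbb S^{\ell-1}$, integration in $\rho$ gives
$$\int_{\|z\|>1}\varphi(\theta(z))\,T_\alpha\kappa(dz)=\int\|w\|^\alpha\varphi(\theta(w))\,\kappa(dw). \tag{B.2}$$
For $\alpha\in I$ the right side is continuous on $\mathcal K$, because $I$ contains some $q>\alpha$.

### B.1 Transport

**Lemma B.1** (Transport of tails)**.** *Let $(k'_x)_{x\in\mathbb R^D}$ be a Borel family of laws such that $\{x\in\mathcal M:\mathsf d(k_x,k'_x)>\varepsilon\}$ is thin for every $\varepsilon>0$. Let $t_n\to\infty$, and let $(\kappa_\xi)_{\xi\in\Sigma}$ be a continuous family of laws such that $k'_{t_ny_n}\to\kappa_\xi$ whenever $y_n\to\rho\xi$ with $\rho>0$ and $\xi\in\Sigma$. Then, for $P\in\mathrm{RV}_I(\mathcal M)$ with index $\alpha$ and angular law $\sigma$,*
$$\frac{(PK)_{t_n}}{\bar P(t_n)}\longrightarrow\int T_\alpha\kappa_\xi\,\sigma(d\xi)\qquad\text{in }\mathbb M(\mathbb O_\ell).$$

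*Proof.* Given $\xi$ and $\varepsilon$, there is $\rho$ such that $p(t_n\rho\xi)$ lies outside the thin set for infinitely many $n$. So $\kappa_\xi$ lies in the closure of $\{k_x\}$, and hence in $\mathcal K$.

It suffices to test against bounded Lipschitz $\chi$ vanishing near the origin. We have
$$\frac{(PK)_{t_n}(\chi)}{\bar P(t_n)}=\frac1{\bar P(t_n)}\int\Phi_\chi\big(\langle x\rangle/t_n,\,k_x\big)\,P(dx).$$
Fix $R>1$ and $q\in I$ with $q>\alpha$. In the limit, the region $\|x\|>Rt_n$ contributes $O(R^{-\alpha})$. The region $\|x\|\le t_n/R$ contributes $O(R^{\alpha-q})$, by (B.1) and Karamata's bound $\int_{\|x\|\le s}\langle x\rangle^q\,dP=O(s^q\bar P(s))$.

On the remaining annulus, $\Phi_\chi(\rho,\cdot)$ is Lipschitz for $\mathsf d$, uniformly in $\rho\le R$. By Lemma A.1 we may therefore replace $k_x$ by $k'_x$ at a cost of $o(1)$. Since $\sigma(\Sigma)=1$, the extended continuous mapping theorem shows that this part converges to
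$$\int\!\!\int_{1/R}^R\Phi_\chi(\rho,\kappa_\xi)\,\alpha\rho^{-\alpha-1}\,d\rho\,\sigma(d\xi).$$
Letting $R\to\infty$ and using (B.1) finishes the proof. □

### B.2 Local rigidity

The next proposition is the core of both classifications. It says that near a ray, and over any bounded range of scales, the kernel is asymptotically constant. The constant is the local average
$$\gamma_t(\xi):=\frac1{\log2}\int_1^2k_{p(t\rho\xi)}\,\frac{d\rho}\rho\in\mathcal K,\qquad t>0,\ \xi\in\Sigma .$$

**Proposition B.2** (Local rigidity)**.** *Suppose that, for every probe $\Lambda$ and every $\alpha\in I$, the measure $Q=(\alpha\|x\|^{-\alpha}\Lambda)K$ is regularly varying and $\liminf_{t\to\infty}t^\alpha\bar Q(t)>0$. Then, for every test sequence along $\xi\in\Sigma$ and every compact $A\subset\mathbb O_D$,*
$$\int_A\mathsf d\big(k_{t_ny},\gamma_{t_n}(\xi)\big)\,\Gamma_n(dy)\longrightarrow0. \tag{B.3}$$
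*If $k_x(\mathbb S^{\ell-1})=1$ whenever $\|x\|\ge1$, the hypothesis is needed for only one $\alpha\in I$.*

*Proof.* Lift $\Gamma_n$ to $\mathbb O_D\times\mathcal K$ by $y\mapsto(y,k_{t_ny})$. Call the test sequence *convergent* if its lifts converge vaguely. Since $\mathcal K$ is compact, every test sequence has a convergent subsequence, and the limit has first marginal $L_\xi$. It therefore disintegrates as
$$\int\delta_{\rho\xi}\otimes\Pi_\rho\,\frac{d\rho}\rho$$
with probability measures $\Pi_\rho$ on $\mathcal K$. Let $\eta_\rho:=\int\eta\,\Pi_\rho(d\eta)\in\mathcal K$ be the barycentre.

*Step 1: for a convergent test sequence, $\eta_\rho$ is almost everywhere constant.* By Lemma A.2 we may pass to a subsequence and assume $\Gamma_n=\Lambda_{t_n}$ for a probe $\Lambda$, without changing $\Pi$. For $\alpha\in I$ and the corresponding $Q$,
$$t^\alpha Q_t(\chi)=\int\alpha\|y\|^{-\alpha}\,\Phi_\chi(\|y\|,k_{ty})\,\Lambda_t(dy).$$
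By (B.1), the integrand is $O(\min(\|y\|^{-\alpha},\|y\|^{q-\alpha}))$ for some $q>\alpha$. By (A.2), the integral is bounded in $t$, and the contribution from outside a large annulus is uniformly small. Hence
$$t_n^\alpha Q_{t_n}(\chi)\longrightarrow\nu_\alpha(\chi):=\int_0^\infty\Phi_\chi(\rho,\eta_\rho)\,\alpha\rho^{-\alpha-1}\,d\rho. \tag{B.4}$$
The function $t^\alpha\bar Q(t)$ is eventually bounded above and away from zero. So $Q$ has index $\alpha$, and $\nu_\alpha$ is a multiple of its tail measure. In particular, $\nu_\alpha(\chi(\lambda\,\cdot))=\lambda^\alpha\nu_\alpha(\chi)$ for every $\lambda>0$.

Take $\chi(z)=\|z\|^\alpha\psi(z)$ with $0\le\psi\in C_c(\mathbb O_\ell)$ and change variables in $\rho$. The homogeneity relation says that
$$\int_0^\infty\!\!\int_{\mathbb O_\ell}\|w\|^\alpha\,\psi(\rho w)\,\eta_{\rho/\lambda}(dw)\,\frac{d\rho}\rho \tag{B.5}$$
is finite and independent of $\lambda$, for every $\alpha\in I$.

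As a function of $\alpha$, (B.5) is the Mellin transform of a measure in the variable $\|w\|\in(0,\infty)$. A measure is determined by its Mellin transform on an open interval where that transform is finite. Since $\psi$ is arbitrary, the image of $\eta_{\rho/\lambda}(dw)\,d\rho/\rho$ under
$$(\rho,w)\longmapsto(\|w\|,\rho w)$$
does not depend on $\lambda$. If the $k_x$ are concentrated on the sphere, then so is almost every $\eta_\rho$, and a single $\alpha$ gives this conclusion.

The displayed map is a homeomorphism of $(0,\infty)\times\mathbb O_\ell$, so $\eta_{\rho/\lambda}(dw)\,d\rho/\rho$ is itself independent of $\lambda$. For each Borel $B\subseteq\mathbb O_\ell$, the measure $\eta_\rho(B)\,d\rho/\rho$ is thus dilation invariant, and $\eta_\rho(B)$ is almost everywhere constant. Let $B$ run through a countable generating algebra. Since each $\eta_\rho$ has total mass one, Step 1 follows.

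*Step 2: two convergent test sequences along $\xi$ at the same scales have the same barycentre.* Use the first on $\{\|y\|<1\}$ and the second on $\{\|y\|\ge1\}$. The unit sphere is $L_\xi$-null, so the result is a convergent test sequence. Its barycentre is that of the first sequence for $\rho<1$ and that of the second for $\rho>1$. By Step 1 these agree.

*Step 3: if the barycentre is $\kappa$, then $\Pi_\rho=\delta_\kappa$ almost everywhere.* Let $\varphi:\mathbb R^\ell\to[1,2]$ be continuous and put $u(\eta):=\int\varphi\,d\eta$. By Step 1, $\int u\,d\Pi_\rho=u(\kappa)$ for almost every $\rho$. Define
$$\Gamma'_n(dy):=\frac{u(k_{t_ny})}{u(\kappa)}\,\Gamma_n(dy).$$
Its lifts converge, with $\Pi_\rho$ replaced by $u\,\Pi_\rho/u(\kappa)$. The latter has mass one for almost every $\rho$, so $(\Gamma'_n)$ is again a convergent test sequence. By Step 2 its barycentre is $\kappa$. Evaluating $u$ at this barycentre gives
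$$\int u^2\,d\Pi_\rho=u(\kappa)^2 .$$
So $u$ has variance zero under almost every $\Pi_\rho$. Countably many such functions $u$ separate the points of $\mathcal K$, which proves Step 3.

To conclude, take any subsequence and refine it so that both $(\Gamma_n)$ and $((\Lambda^\xi)_{t_n})$ are convergent. By Steps 2 and 3 there is a single $\kappa$ such that the integral of $\mathsf d(k_{t_ny},\kappa)$ over each compact set tends to zero for both sequences. For the second sequence, convexity of $\mathsf d(\cdot,\kappa)$ gives $\gamma_{t_n}(\xi)\to\kappa$. This proves (B.3) along the refined subsequence, and hence along the whole sequence. □

**Corollary B.3** (Properties of the local averages)**.** *Under the hypotheses of Proposition B.2, the following hold.*

*(a) $\mathsf d(\gamma_{\lambda_nt_n}(\xi_n),\gamma_{t_n}(\xi))\to0$ whenever $t_n\to\infty$, $\xi_n\to\xi$ in $\Sigma$ and $\log\lambda_n$ is bounded.*

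*(b) $\{x\in\mathcal M\setminus\{0\}:\mathsf d(k_x,\gamma_{\|x\|}(\pi(x)))>\varepsilon\}$ is thin for every $\varepsilon>0$.*

*(c) For $\alpha\in I$, $Q=P^{\xi,\alpha}K$ and continuous $\varphi$ on $\mathbb S^{\ell-1}$,*
$$t^\alpha\int_{\|z\|>t}\varphi(\theta(z))\,Q(dz)=\int\|w\|^\alpha\varphi(\theta(w))\,\gamma_t(\xi)(dw)+o(1).$$

*Proof.* (a) Apply (B.3) to $(\Lambda^{\xi_n})_{t_n}$ and use convexity of $\mathsf d$.

(b) Suppose that this set $N$ is not thin. There are then $\xi\in\Sigma$, $t_n\to\infty$ and a compact $E\subset(0,\infty)$ of positive measure on which $\operatorname{dist}(\rho\xi,N/t_n)\to0$. The convergence is uniform, since these functions of $\rho$ are 1-Lipschitz.

For $\rho\in E$ choose $y_n(\rho)\in N/t_n$, Borel in $\rho$, with $y_n(\rho)\to\rho\xi$ uniformly. For the other $\rho\ge t_0/t_n$ put $y_n(\rho):=p(t_n\rho\xi)/t_n$. For large $n$, the images of $d\rho/\rho$ under $y_n$ form a test sequence. By (a) and the definition of $N$, eventually $\mathsf d(k_{t_ny_n(\rho)},\gamma_{t_n}(\xi))>\varepsilon/2$ for all $\rho\in E$. This contradicts (B.3).

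(c) By compactness it suffices to consider sequences $t_n\to\infty$ with $\gamma_{t_n}(\xi)\to\kappa$. By (B.3), the sequence $(\Lambda^\xi)_{t_n}$ is convergent with $\Pi_\rho=\delta_\kappa$. So (B.4) gives $t_n^\alpha Q_{t_n}\to T_\alpha\kappa$. This limit does not charge the unit sphere, and (B.2) finishes the proof. □

We shall also use the following standard fact about *continuous convergence*. If maps $G_t$ from the compact set $\Sigma$ to a metric space satisfy $G_{t_n}(\xi_n)\to G(\xi)$ whenever $t_n\to\infty$ and $\xi_n\to\xi$, then $G$ is continuous and $G_t\to G$ uniformly.

## C Classification of deterministic encoders

### C.1 Maps preserving regular variation

The first task is to extract a relation between ambient and latent scales from hypothesis (i).

**Lemma C.1** (Comparison of tails)**.** *Assume Theorem 5(i). For each $P\in\mathrm{RV}_I(\mathcal M)$, with $Q=f_\#P$, there is $c>0$ such that*
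$$\bar Q(\|f(x)\|)\ge c\,\bar P(\|x\|)\qquad\text{for every }x\in\mathcal M.$$

*Proof.* Both tail functions are positive and bounded. If the claim fails, we can choose $x_n\in\mathcal M$ such that $u_n:=\|f(x_n)\|$ and $m_n:=\bar Q(u_n)$ satisfy
$$m_n\le2^{-n}\bar P(\|x_n\|),\qquad m_{n+1}\le m_n/2 .$$
Then $u_n$ increases strictly to infinity. Put $P':=P+\sum_nm_n\delta_{x_n}$. The added mass beyond radius $t$ is at most
$$\bar P(t)\sum_{n:\|x_n\|>t}2^{-n}=o(\bar P(t)),$$
so $P'\in\mathrm{RV}_I(\mathcal M)$.

Its image $Q'$ satisfies $Q'(\|z\|=u_n)\ge m_n$ and $\bar Q'(u_n)=m_n+\sum_{j>n}m_j\le2m_n$. Hence $\bar Q'(\lambda u_n)\ge\frac32\bar Q'(u_n)$ for every $\lambda<1$. For $\lambda$ close to one, this contradicts the regular variation of $Q'$. □

*Proof of Theorem 5.* Clearly (ii) implies (i).

**(iii) implies (ii).** By Lemma A.3 we may take $V(t)=t$. Then $k_x=\delta_{f(x)/\langle x\rangle}$ satisfies (M) on $(0,\infty)$. Let $P\in\mathrm{RV}(\mathcal M)$ and $Q=f_\#P$. We apply Lemma B.1 with $k'_x=\delta_{F(x)/\langle x\rangle}$.

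If $F$ is an HAE encoder, the lemma applies along every sequence with $\kappa_\xi=\delta_{r(\xi)e(\xi)}$. It gives $Q_t/\bar P(t)\to F_\#\mu\ne0$.

If $F$ is collapsed, then by the Arzelà–Ascoli theorem every sequence $t_n\to\infty$ has a subsequence along which $r_{\lfloor\log t_n\rfloor}$ converges uniformly on the sphere to a radial functional $r$. Since $r_{n+1}-r_n\to0$, the lemma applies along this subsequence with $\kappa_\xi=\delta_{r(\xi)e_0}$. The limit is $(\int r^\alpha\,d\sigma)\,T_\alpha\delta_{e_0}$. Only its positive coefficient depends on the subsequence, so $Q_t/\bar Q(t)\to T_\alpha\delta_{e_0}$.

**(i) implies (iii).** Fix $\alpha_0\in I$ and $\xi_0\in\Sigma$. Write $P^\xi:=P^{\xi,\alpha_0}$ and $Q^\xi:=f_\#P^\xi$.

*Step 1: finding the warp.* The function $(\bar Q^{\xi_0})^{-1/\alpha_0}$ is regularly varying with positive index. It is therefore asymptotic to an increasing homeomorphism $U$ of $[0,\infty)$. Put $V:=U^{-1}$ and replace $f$ by $\Psi_U\circ f$. By Lemma A.3, hypothesis (i) still holds, and it suffices to prove (iii) with the identity warp. We now have
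$$\bar Q^{\xi_0}(t)\sim t^{-\alpha_0}\sim\bar P^{\xi_0}(t).$$
Lemma C.1 applied to $P^{\xi_0}$ gives $\|f(x)\|\le C\langle x\rangle$ on $\mathcal M$, which is the required growth bound.

For large $t$ we have $\bar Q^{\xi_0}(t)>\bar P^{\xi_0}(2t)$. Hence some $x\in\mathcal M$ has $\|f(x)\|>t$ and $\|x\|\le2t$. For any $P\in\mathrm{RV}_I(\mathcal M)$ and $Q=f_\#P$, Lemma C.1 at this point gives
$$\bar Q(t)\ge\bar Q(\|f(x)\|)\ge c\,\bar P(\|x\|)\ge c\,\bar P(2t), \tag{C.1}$$
where $c$ depends on $P$ but not on $t$. Thus $k_x=\delta_{f(x)/\langle x\rangle}$ satisfies the hypotheses of Proposition B.2.

*Step 2: finding the angular map.* Let $g_t(\xi)$ be the mean of $\gamma_t(\xi)$ and put $a_t(\xi):=\|g_t(\xi)\|\le C$. On laws supported in a fixed ball, the mean is Lipschitz for $\mathsf d$. Corollary B.3(a) and (b) therefore give
$$g_{\lambda_nt_n}(\xi_n)-g_{t_n}(\xi)\to0\quad\text{if }t_n\to\infty,\ \xi_n\to\xi,\ \log\lambda_n=O(1), \tag{C.2}$$
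$$\big\{x\in\mathcal M\setminus\{0\}:\big\|f(x)/\langle x\rangle-g_{\|x\|}(\pi(x))\big\|>\varepsilon\big\}\ \text{ is thin for every }\varepsilon>0. \tag{C.3}$$
By (B.3), $\gamma_t(\xi)$ is within $o(1)$ of a point mass in that ball, and hence of $\delta_{g_t(\xi)}$. So Corollary B.3(c) reads
$$t^{\alpha_0}\int_{\|z\|>t}\varphi(\theta(z))\,Q^\xi(dz)=a_t(\xi)^{\alpha_0}\,\varphi(\theta(g_t(\xi)))+o(1). \tag{C.4}$$

Taking $\varphi=1$ shows that $a_t(\xi_0)\to1$. With (C.1), it also shows that $\liminf_ta_t(\xi)>0$ for each $\xi$. By (C.2) and compactness, there is $c>0$ with $c\le a_t\le C$ on $\Sigma$ for all large $t$.

Since $Q^\xi$ has a limiting angular law, (C.4) shows that $\theta(g_t(\xi))$ converges to some $e(\xi)$. By (C.2) and continuous convergence, $e$ is continuous on $\Sigma$ and the convergence is uniform. Extend $e$ to the sphere as $e\circ\pi$.

*Step 3: nonconstant $e$ gives an HAE encoder.* Suppose $e(\xi)\ne e(\xi')$. The input $P^\xi+P^{\xi'}$ lies in $\mathrm{RV}_I(\mathcal M)$, so $Q^\xi+Q^{\xi'}$ has a limiting angular law. Apply (C.4) with $\varphi(e(\xi))=1$ and $\varphi(e(\xi'))=0$. It follows that
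$$\frac{a_t(\xi)^{\alpha_0}}{a_t(\xi)^{\alpha_0}+a_t(\xi')^{\alpha_0}}$$
converges, so $a_t(\xi)/a_t(\xi')$ has a limit in $(0,\infty)$. If $e(\xi)=e(\xi')$, the same conclusion follows by comparing both directions with a third at which $e$ takes a different value.

As $a_t(\xi_0)\to1$, the functions $a_t$ converge pointwise on $\Sigma$. By (C.2) they converge uniformly to a continuous function $a$. By Tietze's theorem, extend $a$ continuously to the sphere with values in $[c,C]$, and put $r(x):=\|x\|\,a(\theta(x))$. For each $\varepsilon>0$, outside a set of the form (A.1),
$$\big\|g_{\|x\|}(\pi(x))-a(\theta(x))\,e(\theta(x))\big\|\le\varepsilon .$$
With (C.3), this gives $f\simeq F$ for $F(x)=r(x)\,e(\theta(x))$.

*Step 4: constant $e\equiv e_0$ gives a collapsed encoder.* Put $b_n:=a_{\exp(n)}$, changing finitely many terms so that $c\le b_n\le C$ for all $n$. By (C.2) and compactness,
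$$\sup_\Sigma|a_t-b_{\lfloor\log t\rfloor}|\to0,\qquad\sup_\Sigma|b_{n+1}-b_n|\to0,$$
$$\omega(\delta):=\limsup_{n\to\infty}\ \sup_{\|\xi-\xi'\|\le\delta}|b_n(\xi)-b_n(\xi')|\longrightarrow0\quad\text{as }\delta\to0 .$$
Since $\omega$ is bounded, it has a continuous, concave, nondecreasing majorant $\tilde\omega$ with $\tilde\omega(0)=0$. Following McShane (1934), define on the sphere
$$r_n(\zeta):=\min\Big\{C,\ \inf_{\xi\in\Sigma}\big(b_n(\xi)+\tilde\omega(\|\zeta-\xi\|)\big)\Big\},$$
and extend homogeneously. On the sphere the $r_n$ take values in $[c,C]$ and share the modulus of continuity $\tilde\omega$. Also $\sup|r_{n+1}-r_n|\le\sup|b_{n+1}-b_n|\to0$. So $F(x):=r_{n(x)}(x)\,e_0$ is a collapsed encoder.

On $\Sigma$ we have
$$0\le b_n-r_n\le\sup_{\xi,\xi'\in\Sigma}\big(|b_n(\xi)-b_n(\xi')|-\tilde\omega(\|\xi-\xi'\|)\big).$$
The right side tends to zero. Otherwise, along a subsequence it would exceed some $\varepsilon>0$ at pairs whose distances converge to some $\delta$. Then $\tilde\omega(\delta')\ge\omega(\delta')\ge\tilde\omega(\delta)+\varepsilon$ for every $\delta'>\delta$, contradicting continuity.

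Hence, for each $\varepsilon>0$, we have $\|g_{\|x\|}(\pi(x))-r_{n(x)}(\theta(x))\,e_0\|\le\varepsilon$ outside a set of the form (A.1). With (C.3), this gives $f\simeq F$. □

### C.2 Local form

*Proof of Corollary 6.* Partition $\mathbb R^D\times\mathbb R^\ell$ into unit cubes and pull the partition back by $x\mapsto(x,f(x))$. Let $A_1,A_2,\dots$ be the cells of positive $P$-measure and let $\mathcal M$ be their union. Then $P(\mathcal M)=1$, and $\Sigma\neq\emptyset$ by Lemma A.1. Let $I$ be the open interval of positive numbers at distance less than $\varepsilon$ from $\alpha$.

Given a law $R\in\mathrm{RV}_I(\mathcal M)$, put $R':=\sum_jR(A_j)\,P(\cdot\mid A_j)$. Samples from $R$ and $R'$ can be coupled to lie in the same cell, so both the samples and their encodings differ by a bounded amount. Bounded perturbations do not affect regular variation. Hence $R'\in\mathrm{RV}_I(\mathcal M)$, and it suffices to show that $f_\#R'$ is regularly varying.

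Let $R''$ be the law proportional to $\exp(-\delta\|x\|-\delta\|f(x)\|)\,P(dx)$, and put $P':=(1-\delta)R''+\delta R'$. Both $R''$ and $f_\#R''$ have exponentially decaying tails. So $P'$ is regularly varying with index in $I$. It has the same null sets as $P$, and it tends to $P$ in total variation as $\delta\to0$. For small $\delta$ the hypothesis makes $f_\#P'$ regularly varying, and hence also $f_\#R'$.

Theorem 5 now applies on $\mathcal M$. The last assertion follows from Lemma A.1. □

### C.3 One index

*Proof of Corollary 7.* Sufficiency follows from Theorem 5. For necessity, $k_x=\delta_{f(x)/\langle x\rangle}$ satisfies (M) on $(0,\infty)$ and is concentrated on the sphere when $\|x\|\ge1$. Input and output also have the same radial tail. So the one-index form of Proposition B.2 applies.

Step 2 of the proof of Theorem 5 uses only that proposition and the single index $\alpha_0=\alpha$. Here (C.4) gives $a_t(\xi)\to1$ for every $\xi$, so $g_t\to e$ uniformly on $\Sigma$. The conclusion follows from (C.3). □

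## D Classification of stochastic encoders

*Proof of Theorem 8.* If (M) and (H) hold, apply Lemma B.1 with $k'_x=\kappa_{\pi(x)}$. The limit is nonzero by (B.2), since no $\kappa_\xi$ equals $\delta_0$.

Conversely, suppose that the scaling is always preserved, and fix $\alpha\in I$. We claim that
$$\sup_{x\in\mathcal M}\ \sup_{s>0}\ s^\alpha\,k_x(\|w\|>s)<\infty. \tag{D.1}$$
If not, choose $x_n$ and $s_n$ with $s_n^\alpha k_{x_n}(\|w\|>s_n)\ge4^n$, so that $s_n\to\infty$. For any $\xi\in\Sigma$, put
$$P:=P^{\xi,\alpha}+\sum_n2^{-n}\langle x_n\rangle^{-\alpha}\,\delta_{x_n}.$$
The added mass beyond radius $t$ is $o(t^{-\alpha})$. So $P\in\mathrm{RV}_I(\mathcal M)$ and $\bar P(t)\sim t^{-\alpha}$. At $u_n:=s_n\langle x_n\rangle\to\infty$, however, the latent tail is at least $2^nu_n^{-\alpha}$. This contradicts equality of scaling and proves (D.1). Every $q\in I$ lies below some $\alpha\in I$, so (M) follows.

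The hypotheses of Proposition B.2 now hold. By equality of scaling, the left side in Corollary B.3(c) converges for every $\alpha\in I$ and every $\varphi$. Hence all limit points of $\gamma_t(\xi)$ in $\mathcal K$ give the same integral to $\|w\|^\alpha\varphi(\theta(w))$. By uniqueness of Mellin transforms, applied for each $\varphi\ge0$, they agree on $\mathbb O_\ell$, and so they are equal.

Thus $\gamma_t(\xi)$ converges to a law $\kappa_\xi$. It is not $\delta_0$, because the latent limit is nonzero. By Corollary B.3(a) and continuous convergence, $\xi\mapsto\kappa_\xi$ is continuous and the convergence is uniform on $\Sigma$. Corollary B.3(b) and (A.1) then give (H). □

## E Consequences for tail recovery

*Proof of Theorem 10.* Let $e:\Sigma\to\mathbb S^{\ell-1}$ be a topological embedding. Let $\pi'(z)$ be a nearest point of $e(\Sigma)$ to $\theta(z)$, chosen as a Borel function of $\theta(z)$. Put
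$$f(x):=\|x\|\,e(\pi(x)),\qquad h(z):=\|z\|\,e^{-1}(\pi'(z)).$$
Both maps are norm-preserving and homogeneous, so they leave radial tails unchanged. Their angular parts are continuous at each point of $\Sigma$ and of $e(\Sigma)$ respectively. By Lemma A.1 and the continuous mapping theorem, $f$ turns a limiting angular law $\sigma$ into $e_\#\sigma$, and $h$ turns $e_\#\sigma$ back into $\sigma$. So the pair recovers tails.

Conversely, suppose that $(f,h)$ recovers tails. Apply Theorem 5 and absorb the warp into $h$, which Lemma A.3 permits. Then $f$ has linear growth and $f\simeq F$ with
$$F(x)=r_{n(x)}(x)\,e(\theta(x)),$$
where either $r_n$ does not depend on $n$ or $e$ is constant. In both cases $e$ is continuous on the compact set $\Sigma$, so it remains to show that it is injective there.

For $\xi\in\Sigma$ put $R^\xi(dx):=r_{n(x)}(x)^{-1}\Lambda^\xi(dx)$. Every sequence $t_n\to\infty$ has a subsequence along which $r_{\lfloor\log t_n\rfloor}$ converges uniformly on the sphere to some $r$. Along it,
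$$t_n(R^\xi)_{t_n}\longrightarrow r(\xi)^{-1}\|y\|^{-1}L_\xi\qquad\text{in }\mathbb M(\mathbb O_D).$$
Hence $R^\xi$ is regularly varying with index one and angular law $\delta_\xi$. Along the same subsequence, Lemma B.1 gives
$$t_n(f_\#R^\xi)_{t_n}\longrightarrow r(\xi)^{-1}\,T_1\delta_{r(\xi)e(\xi)}=T_1\delta_{e(\xi)} .$$
This limit does not depend on the subsequence.

Suppose $e(\xi)=e(\xi')$. Then $f_\#R^\xi$ and $f_\#R^{\xi'}$ are tail-equivalent. Multiply $R^\xi$ and $R^{\xi'}$ by a common small constant, and add mass at a point of $\mathcal M$, to obtain probability laws $P$ and $P'$. Their encodings are still tail-equivalent. By Definition 9, $h_\#f_\#P$ is tail-equivalent to both $P$ and $P'$. So their angular laws $\delta_\xi$ and $\delta_{\xi'}$ coincide, and $\xi=\xi'$. □
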